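# Changes of Scale and Borwein Proper Efficient Solutions of Semialgebraic Multiobjective Problems with Vanishing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Replacing each objective by a strictly increasing function of itself preserves Pareto efficiency, but not Borwein proper efficiency. This paper determines how small such a change of scale can make the set of improper efficient values, for problems with vanishing constraints, $p\ge2$ objectives, semialgebraic data and a compact feasible set. The least possible Hausdorff dimension is an integer $\delta\le p-2$, described by the trade-offs of the original problem. It is attained by an explicit continuous scale, and no scale, even a discontinuous one, does better. The value $0$ never occurs: either one scale makes all efficient solutions proper, or every scale leaves an improper set of positive length. A second integer gives the answer for locally Lipschitz scales. If each branch of the vanishing constraints admits a scale making all its efficient solutions proper, then so does the whole problem. This last statement is shown to fail for general Lipschitz data.

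**Keywords:** Borwein proper efficient solution; vanishing constraints; change of scale; semialgebraic set; Hausdorff dimension

**MSC:** 90C29; 90C46; 14P10

## 1. Introduction

At some Pareto efficient solutions of a multiobjective problem, one objective can be improved at an arbitrarily small relative cost in the others. The notions of proper efficiency of Geoffrion [1], Borwein [2] and Benson [3] were designed to discard such solutions.

We consider the multiobjective mathematical program with vanishing constraints (MMPVC)

$$\min\ f(x)=(f_1(x),\dots,f_p(x))\quad\text{s.t.}\quad h_i(x)\ge0,\quad h_i(x)g_i(x)\le0,\quad i\in I,$$

where $I=\{1,\dots,m\}$, $J=\{1,\dots,p\}$, $p\ge2$, and all functions are locally Lipschitz on $\mathbb R^n$.

Vanishing constraints were introduced by Achtziger and Kanzow [4]. Sadeghieh et al. [5] studied stationarity at Pareto efficient solutions of MMPVC, and Huang and Zhu [6] did so at Borwein proper efficient solutions. For this purpose, [6] replaces Li's cones [7], which are built from sublevel sets of the objectives, by cones built from directional derivatives. Sublevel sets and Pareto efficiency depend only on how the values of each objective are ordered. Directional derivatives and proper efficiency also depend on the scale on which those values are measured. This suggests the following question.

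*Can the improper efficient solutions be removed by measuring each objective on a different scale? If not, how small can their set be made?*

Transformations of objectives have been studied for other purposes. Li [8] and Neussel and Stein [9] used them to make efficient points accessible to weighted sums. Zarepisheh and Pardalos [10] and Zamani and Soleimani-damaneh [11] studied conditions under which the properly efficient set is preserved. Example 4.1 of [11] shows that a transformation can turn an improper solution into a proper one. Neussel and Stein [12] showed, under regularity assumptions, that efficiency-preserving transformations act componentwise and also preserve proper efficiency. To our knowledge, these works give no obstruction that is valid for all changes of scale, and do not determine the best achievable result.

We answer the question for semialgebraic data and a compact feasible set. Improper efficient values that are confined to finitely many levels of suitable objectives can be removed. The remaining families, which we call obstructions, fix the least possible dimension of the improper set. A scale that is irregular enough to repair almost all of an obstruction creates an improper set of the same dimension nearby. The construction of optimal scales borrows the idea of rescaling at finitely many critical values from the Kurdyka–Łojasiewicz inequality [13].

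Section 2 collects definitions and known tools. Section 3 proves the lower bound, constructs optimal scales, and then examines the role of the vanishing constraints. Section 4 concludes.

## 2. Preliminaries

Inequalities between vectors are componentwise, and $a_+=\max\{a,0\}$. The *loss* in passing from $y$ to $z$ is

$$\ell(y,z):=\max_{i\in J}\,(z_i-y_i)_+ .$$

We write $\mathcal H^d$ for the $d$-dimensional outer Hausdorff measure and $\dim_H$ for Hausdorff dimension. The empty set has dimension $-1$.

**Definition 1** ([6])**.** *A point $y$ of a set $Y\subseteq\mathbb R^p$ is efficient if $(Y-y)\cap(-\mathbb R^p_+)=\{0\}$. It is Borwein proper efficient (briefly, proper) if*

$$\operatorname{cl}(\operatorname{cone}(Y-y))\cap(-\mathbb R^p_+)=\{0\}.$$

A feasible point $x$ of MMPVC is called efficient or proper if $f(x)$ has that property in the image of the feasible set. The next lemma is the known equivalence with Geoffrion's condition (see [3]).

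**Lemma 1.** *A point $y\in Y$ is proper if and only if there is $M>0$ such that $y_j-z_j\le M\ell(y,z)$ for all $z\in Y$ and $j\in J$.*

**Proof.** If the inequalities hold, every $v\in\operatorname{cl}(\operatorname{cone}(Y-y))$ satisfies $-v_j\le M\max_i(v_i)_+$ for all $j$. Hence $v\le0$ implies $v=0$. Otherwise, there are $j$ and $z^\nu\in Y$ with $y_j-z_j^\nu>\nu\ell(y,z^\nu)$. Every cluster point of $(z^\nu-y)/\|z^\nu-y\|$ is then a unit vector in $-\mathbb R^p_+$. □

In particular, if $Y$ lies in the hyperplane $y_1+\dots+y_p=0$, then all its points are proper.

**Definition 2.** *A scale is a map $\varphi(y)=(\varphi_1(y_1),\dots,\varphi_p(y_p))$ in which every $\varphi_j:\mathbb R\to\mathbb R$ is strictly increasing. If $E$ is the set of efficient points of $Y$, we put*

$$\operatorname{Imp}(\varphi):=\{y\in E\mid \varphi(y)\text{ is not proper in }\varphi(Y)\}.$$

Scales need not be continuous. The efficient set of $\varphi(Y)$ is always $\varphi(E)$.

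**Lemma 2.** *Let $\psi:\mathbb R\to\mathbb R$ be strictly increasing and let $V$ be an open interval.*

(i) *$\psi$ has a finite derivative almost everywhere.*

(ii) *If $\psi$ is Lipschitz on some open subinterval of $V$, then $0<\psi'(c)<\infty$ on a subset of $V$ of positive measure.*

(iii) *Otherwise, there is $c\in V$ with $\displaystyle\limsup_{r\downarrow0}\frac{\psi(c)-\psi(c-r)}{r}=\infty$.*

**Proof.** Part (i) is Lebesgue's theorem, and (ii) follows from absolute continuity. For (iii), let $O_k$ be the interior of the set of $c\in V$ such that $\psi(c)-\psi(c-r)>kr$ for some $r\in(0,1/k)$. Each open subinterval of $V$ of length less than $1/k$ contains points $a<b$ with $\psi(b)-\psi(a)>k(b-a)$. By monotonicity, this inequality persists when $b$ is slightly increased. Thus $O_k$ is dense in $V$, and Baire's theorem gives a point of $\bigcap_kO_k$. □

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A map is semialgebraic if its graph is. A *cell* will mean a connected semialgebraic real-analytic embedded submanifold. We use cylindrical decomposition and the following standard facts.

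**Lemma 3** ([14,15])**.**

(i) *Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic set-valued map with nonempty values has a semialgebraic selection.*

(ii) *Every semialgebraic set is a finite disjoint union of cells. A semialgebraic map on $\Omega\subseteq\mathbb R^q$ is analytic on an open semialgebraic set $\Omega'\subseteq\Omega$ with $\dim(\Omega\setminus\Omega')<q$.*

(iii) *A semialgebraic function on $(0,\tau)$ has a limit in $[-\infty,\infty]$ at $0$.*

(iv) *A nonempty semialgebraic set $R$ satisfies $\dim(\operatorname{cl}R\setminus R)<\dim R$. An analytic semialgebraic map whose rank is everywhere at most $d$ has an image of dimension at most $d$.*

(v) *(Łojasiewicz inequality.) Let $\alpha,\beta$ be continuous semialgebraic functions on a compact semialgebraic set, with $\alpha^{-1}(0)\subseteq\beta^{-1}(0)$. Then $|\beta|^N\le\kappa|\alpha|$ for some positive integer $N$ and some $\kappa>0$.*

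Table 1 lists the notation used below.

**Table 1.** Main notation.

| Notation | Meaning |
|---|---|
| $S$, $Y$, $E$ | feasible set, its image $f(S)$, and the efficient points of $Y$ |
| $\operatorname{Imp}(\varphi)$ | efficient values that are improper on the scale $\varphi$ |
| $N_{j,K}$, $N_j$ | efficient values with an unbounded trade-off in objective $j$ (Definition 3) |
| $K(C)$ | indices of the coordinates that are constant on the cell $C$ |
| $\delta$, $\delta_L$ | largest dimensions of obstructions and $L$-obstructions (Definition 4) |

## 3. Main Results

Except in Theorem 3, we assume throughout:

**(H)** The functions $f_j,g_i,h_i$ are semialgebraic, and the feasible set $S$ is nonempty and compact.

Then $Y=f(S)$ is compact and semialgebraic, and $E$ is semialgebraic. Compactness gives two facts. First, every $z\in Y$ lies above some point of $E$. Second,

$$y\in E,\quad z^\nu\in Y,\quad \ell(y,z^\nu)\to0\quad\Longrightarrow\quad z^\nu\to y, \tag{1}$$

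because every cluster point $z$ of $(z^\nu)$ belongs to $Y$ and satisfies $z\le y$.

**Definition 3.** *Let $j\in J$ and $K\subseteq J\setminus\{j\}$. The set $N_{j,K}$ consists of all $y\in E$ for which there are $z^\nu\in Y$, $\nu=1,2,\dots$, such that*

$$z_k^\nu\le y_k\quad(k\in K),\qquad y_j-z_j^\nu>\nu\,\ell(y,z^\nu). \tag{2}$$

*We write $N_j:=N_{j,\emptyset}$.*

These sets are semialgebraic, and they shrink as $K$ grows. By Lemma 1, $\bigcup_jN_j$ is the set of improper efficient values on the original scale. Since $Y$ is bounded, (1) shows that every sequence in (2) converges to $y$.

**Remark 1.** *The sets $N_{j,K}$ interpolate between the viewpoints of [6] and [7]. Objectives in $K$ may not increase at all, as in Li's sublevel sets. The others may increase by a negligible amount, as in the cones $A_j(\bar x)$ of [6]. In particular, suppose that $\bar x$ is efficient and that $A_j(\bar x)$ contains a direction with negative Clarke derivative of $f_j$. Then the estimates in the proof of [6, Lemma 3] give $f(\bar x)\in N_j$.*

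**Definition 4.** *For a cell $C\subseteq\mathbb R^p$, let $K(C)$ be the set of indices $k$ such that $y_k$ is constant on $C$. We call $C$*

- *an obstruction if $C\subseteq N_{j,K(C)}$ for some $j\notin K(C)$;*
- *an $L$-obstruction if $C\subseteq N_j$ for some $j\notin K(C)$.*

*Let $\delta=\delta(Y)$ and $\delta_L=\delta_L(Y)$ be the largest dimensions of an obstruction and of an $L$-obstruction, respectively. The value is $-1$ if there is none.*

Every obstruction is an $L$-obstruction, and a single point is neither. The key lemma shows that an $L$-obstruction is accompanied by a family of efficient points of one more dimension.

**Lemma 4.** *Let $C\subseteq N_j$ be a cell of dimension $d$ with $j\notin K(C)$. There are an open interval $V$, open boxes $G_1\subseteq\mathbb R^{d-1}$ and $G_2\subseteq\mathbb R^d$, and analytic embeddings*

$$\gamma:V\times G_1\to C,\qquad w:V\times G_2\to E$$

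*with the following properties:*

(i) *$\gamma_j(c,u)=c$, and $\nabla\gamma_i$ vanishes nowhere for each $i\notin K(C)$;*

(ii) *$w_j(c,v)=c$;*

(iii) *for each $i\in J$, either $\nabla_vw_i$ vanishes nowhere, or $w_i(c,v)$ is a nondecreasing function of $c$ alone.*

**Proof.** By analyticity, the differentials of the nonconstant coordinates are all nonzero on a dense open subset of $C$. Near a point of this subset, $y_j$ and $d-1$ further coordinates form a chart. Its inverse is a semialgebraic analytic embedding $\gamma:U\to C$ satisfying (i), where $U=(a,b)\times G_1$. We construct $w$ in three steps.

*Step 1: a family of efficient competitors.* Put

$$\Omega:=\{(s,u,t)\in U\times(0,\infty)\mid z_j=s-t\text{ for some }z\in E\},$$

and on $\Omega$ define

$$\lambda(s,u,t):=\inf\{\ell(\gamma(s,u),z)\mid z\in E,\ z_j=s-t\}.$$

Fix $(s,u)\in U$ and take a sequence as in (2) for $y=\gamma(s,u)$ and $K=\emptyset$. Replacing each $z^\nu$ by an efficient point below it preserves (2). Thus $t_\nu:=s-z_j^\nu$ is positive, tends to $0$, and satisfies $\lambda(s,u,t_\nu)/t_\nu\to0$.

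The fibre of $\Omega$ over $(s,u)$ is semialgebraic, so it contains an interval with left endpoint $0$. By Lemma 3(iii), $\lambda(s,u,t)=o(t)$ as $t\downarrow0$. Choose a semialgebraic map $z:\Omega\to E$ with $z_j=s-t$ and $\ell(\gamma,z)\le\lambda+t^2$. Using (1), we obtain, for each fixed $(s,u)$,

$$z_j(s,u,t)=s-t,\qquad \ell(\gamma(s,u),z(s,u,t))=o(t),\qquad z(s,u,t)\to\gamma(s,u). \tag{3}$$

Let $\Omega'$ be given by Lemma 3(ii) for the map $z$. Take a cylindrical decomposition compatible with $\Omega$, $\Omega'$ and $U\times\{0\}$. Over an open base cell in $U$, the band immediately above $t=0$ lies in $\Omega$. Since this band is open, it lies in $\Omega'$. After shrinking the box $U$, we may therefore assume that $z$ is analytic on $U\times(0,\tau)$ for some $\tau>0$.

*Step 2: $z$ has rank $d+1$ somewhere.* Suppose not. Then $W:=z(U\times(0,\tau))$ has dimension at most $d$. Put $C':=\gamma(U)$ and $R:=W\setminus C'$. Since $C'\cap\operatorname{cl}R\subseteq\operatorname{cl}R\setminus R$, Lemma 3(iv) shows that $C'':=C'\setminus\operatorname{cl}R$ is a nonempty open subset of $C'$.

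Let $y=\gamma(s,u)\in C''$. By (3), $z(s,u,t)\in C'$ for small $t$. Hence every cluster point of $(z-y)/\|z-y\|$, as $t\downarrow0$, is a unit tangent vector to $C'$ at $y$. It belongs to $-\mathbb R^p_+$, because $\|z-y\|\ge t$ and $\ell(y,z)=o(t)$.

Consequently, at each point of $\gamma^{-1}(C'')$ there is $\xi\ne0$ with $D\gamma\,\xi\le0$. Choose $\xi$ semialgebraically. It is then an analytic vector field on some nonempty open set. Along one of its integral curves, $\gamma$ is nonconstant and all its coordinates are nonincreasing. This produces two distinct comparable points of $E$, a contradiction.

*Step 3: the level sets of $z_j$.* On the convex open set

$$\Delta:=\{(c,u,t)\mid a<c+t<b,\ u\in G_1,\ 0<t<\tau\},$$

define $w(c,u,t):=z(c+t,u,t)$, and write $v=(u,t)$. Then $w_j=c$. By Step 2 and analyticity, $w$ has rank $d+1$ on a dense open subset of $\Delta$. For each $i$, the gradient $\nabla_vw_i$ is either nonzero on a dense open subset or identically zero.

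In the second case, $w_i=\psi_i(c)$ for an analytic function $\psi_i$ on $(a-\tau,b)$. For $s\in(a,b)$ we have $\psi_i(s-t)=z_i(s,u,t)$. Thus (3) gives

$$\psi_i(s)=\gamma_i(s,u),\qquad (\psi_i(s-t)-\psi_i(s))_+=o(t).$$

It follows that $\psi_i'\ge0$ on $(a,b)$.

Finally, choose a small box $V\times G_2\subseteq\Delta$ with $V\subseteq(a,b)$, on which $w$ is an embedding and none of the gradients of the first kind vanishes. Restricting $\gamma$ to $V\times G_1$ completes the proof. □

We can now prove the lower bounds.

**Theorem 1.** *Assume (H).*

(i) *If $\delta\ge1$, then $\mathcal H^{\delta}(\operatorname{Imp}(\varphi))>0$ for every scale $\varphi$.*

(ii) *If $\delta_L\ge1$, then $\mathcal H^{\delta_L}(\operatorname{Imp}(\varphi))>0$ for every locally Lipschitz scale $\varphi$.*

**Proof.** In (i), let $C$ be an obstruction of dimension $d=\delta$. In (ii), let $C$ be an $L$-obstruction of dimension $d=\delta_L$. Let $j$ be the index in Definition 4, and take $V,\gamma,w$ from Lemma 4. We use repeatedly that the preimage of a null set under a $C^1$ function with nonvanishing gradient is null.

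**Case 1:** *$\varphi_j$ is Lipschitz on some open subinterval of $V$.* This always holds in (ii).

Let $A$ be the set of $(c,u)\in V\times G_1$ such that $0<\varphi_j'(c)<\infty$ and each $\varphi_i$ with $i\notin K(C)$ has a finite derivative at $\gamma_i(c,u)$. By Lemma 2 and Lemma 4(i), $A$ has positive measure. Hence $\mathcal H^d(\gamma(A))>0$.

Fix $y\in\gamma(A)$ and take $z^\nu\to y$ as in (2), with $K=K(C)$ in (i) and $K=\emptyset$ in (ii). There is $L>0$ such that, for large $\nu$,

$$\varphi_j(y_j)-\varphi_j(z_j^\nu)\ge\tfrac12\varphi_j'(y_j)(y_j-z_j^\nu),\qquad \ell(\varphi(y),\varphi(z^\nu))\le L\,\ell(y,z^\nu).$$

In the second inequality, the coordinates outside $K(C)$ are controlled by differentiability. Those in $K(C)$ incur no loss in (i), and are controlled by the Lipschitz property in (ii). By (2) and Lemma 1, $y\in\operatorname{Imp}(\varphi)$. Thus $\gamma(A)\subseteq\operatorname{Imp}(\varphi)$.

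**Case 2:** *$\varphi_j$ is Lipschitz on no open subinterval of $V$.*

By Lemma 2(iii), there are $c\in V$ and $r_\nu\downarrow0$ such that

$$\frac{\varphi_j(c)-\varphi_j(c-r_\nu)}{r_\nu}\to\infty. \tag{4}$$

Let $P$ be the set of indices $i$ for which $\nabla_vw_i$ vanishes nowhere. For almost every $v\in G_2$, each $\varphi_i$ with $i\in P$ has a finite derivative at $w_i(c,v)$. Fix such a $v$, and put

$$y:=w(c,v),\qquad z^\nu:=w(c-r_\nu,v).$$

For $i\notin P$, Lemma 4(iii) gives $z_i^\nu\le y_i$. For $i\in P$, we have $|\varphi_i(z_i^\nu)-\varphi_i(y_i)|=O(r_\nu)$. Therefore $\ell(\varphi(y),\varphi(z^\nu))=O(r_\nu)$.

On the other hand, $y_j=c$ and $z_j^\nu=c-r_\nu$. By (4) and Lemma 1, $y\in\operatorname{Imp}(\varphi)$. Since $w(c,\cdot)$ is an embedding of an open subset of $\mathbb R^d$, these points form a set of positive $\mathcal H^d$ measure. □

The next theorem shows that both bounds are attained.

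**Theorem 2.** *Assume (H).*

(i) *There is a continuous scale $\varphi$ such that $\operatorname{Imp}(\varphi)$ is contained in a finite union of obstructions.*

(ii) *There is a Lipschitz scale $\varphi$ such that $\operatorname{Imp}(\varphi)$ is contained in a finite union of $L$-obstructions.*

*In either statement, if there is no such cell, then $\operatorname{Imp}(\varphi)=\emptyset$.*

**Proof.** Partition each of the sets $N_{j,K}$ into finitely many cells, which we call pieces. Let $D_k$ be the finite set of values taken by $y_k$ on the pieces where it is constant. For $y\in E$, put $K_y:=\{k\mid y_k\in D_k\}$. By construction,

$$K(C)\subseteq K_y\quad\text{whenever $y$ belongs to the piece }C. \tag{5}$$

Choose $\rho\in(0,1)$ so small that, for each $k$, the intervals $[c-\rho,c+\rho]$, $c\in D_k$, are disjoint. Let $\varphi_k$ be continuous, with slope $1$ outside these intervals, and such that for $c\in D_k$ and $0<t\le\rho$,

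$$\varphi_k(c)-\varphi_k(c-t)=e^{-1/t},\qquad
\varphi_k(c+t)-\varphi_k(c)=\begin{cases}1/\log(1/t)&\text{in (i)},\\ t&\text{in (ii)}.\end{cases}$$

Each $\varphi_k$ is strictly increasing and is bi-Lipschitz near every point outside $D_k$. In (ii), it is Lipschitz on $\mathbb R$.

Fix $y\in E$ and write $K=K_y$. Suppose that, for every $j\notin K$,

$$y\notin N_{j,K}\ \text{ in (i)},\qquad y\notin N_j\ \text{ in (ii)}. \tag{6}$$

We claim that $\varphi(y)$ is proper.

Since $y$ is efficient, $\ell(y,\cdot)$ vanishes on $Y$ only at $y$. By Lemma 3(v),

$$\|z-y\|^N\le\kappa\,\ell(y,z)\qquad(z\in Y) \tag{7}$$

for suitable $N$ and $\kappa$.

Put $\ell_K(z):=\max_{k\in K}(z_k-y_k)_+$, with $\ell_\emptyset:=0$. In (i), condition (6) gives $M>0$ such that, for each $j\notin K$, the function $(y_j-z_j-M\ell(y,z))_+$ vanishes at all $z\in Y$ with $\ell_K(z)=0$. Apply Lemma 3(v) again. After increasing $N$ and $\kappa$, we obtain

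$$y_j-z_j\le M\ell(y,z)+\kappa\,\ell_K(z)^{1/N}\qquad(z\in Y,\ j\notin K). \tag{8}$$

In (ii), condition (6) gives (8) directly, without its last term.

By the choice of $\varphi$, there is $\mu>0$ such that, for $z$ near $y$,

$$\ell(\varphi(y),\varphi(z))\ge\mu\,\ell(y,z),\quad\text{and in (i) also}\quad\ell(\varphi(y),\varphi(z))\ge\mu\,\ell_K(z)^{1/N}. \tag{9}$$

Now let $z\in Y\setminus\{y\}$ be near $y$. For $j\notin K$, the function $\varphi_j$ is Lipschitz near $y_j$. Hence (8) and (9) bound $\varphi_j(y_j)-\varphi_j(z_j)$ by a constant multiple of $\ell(\varphi(y),\varphi(z))$. For $k\in K$, we have

$$\varphi_k(y_k)-\varphi_k(z_k)\le e^{-1/\|z-y\|}\le\|z-y\|^N,$$

and (7) and (9) give a bound of the same kind.

For $z\in Y$ outside a neighborhood of $y$, compactness shows that $\ell(\varphi(y),\varphi(z))$ is bounded away from $0$, while all gains are bounded. Lemma 1 now proves the claim.

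Therefore (6) fails at every $y\in\operatorname{Imp}(\varphi)$. In (i), such a point lies in a piece $C$ of $N_{j,K_y}$ with $j\notin K_y$. By (5), $j\notin K(C)$ and $C\subseteq N_{j,K_y}\subseteq N_{j,K(C)}$, so $C$ is an obstruction. In (ii), it lies in a piece $C$ of $N_j$ with $j\notin K_y$, and (5) shows that $C$ is an $L$-obstruction. □

Together, the two theorems answer the question of the Introduction.

**Corollary 1.** *Assume (H). Then $\delta\le\delta_L\le p-2$, neither number is $0$, and*

$$\min_{\varphi\text{ a scale}}\dim_H\operatorname{Imp}(\varphi)=\delta,\qquad
\min_{\varphi\text{ a locally Lipschitz scale}}\dim_H\operatorname{Imp}(\varphi)=\delta_L.$$

*Moreover:*

(i) *If there is no obstruction, a continuous scale makes every efficient solution proper. If there is one, then $\mathcal H^1(\operatorname{Imp}(\varphi))>0$ for every scale.*

(ii) *A locally Lipschitz scale makes every efficient solution proper if and only if, for each $j$, the coordinate $y_j$ takes finitely many values on $N_j$.*

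**Proof.** The set $E$ has empty interior, so Lemma 4 gives $d+1\le p-1$ for every $L$-obstruction of dimension $d$. The formulas and (i) follow from Theorems 1 and 2. For (ii), partition $N_j$ into cells. The coordinate $y_j$ takes infinitely many values on $N_j$ exactly when it is nonconstant on some cell contained in $N_j$. □

**Remark 2.** *For $p=2$, Corollary 1 gives $\delta=\delta_L=-1$, so under (H) obstructions require at least three objectives. In general, $\delta$ can be read from any partitions of the sets $N_{j,K}$ into cells. It is the largest dimension of a piece $C$ of some $N_{j,K}$ with $K(C)\subseteq K$. Indeed, these pieces are obstructions, and they cover the improper set of the scale constructed in Theorem 2(i).*

In the examples, an ordinary constraint $h_i\ge0$ is written as a vanishing constraint with $g_i\equiv-1$. The first example shows that the same quadratic loss can lead to three different answers.

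**Example 1.** Let

$$S=\{x\in\mathbb R^2\mid -1\le x_1\le1,\ x_2\ge0,\ x_2(x_2-x_1)\le0\}.$$

In each problem below, passing from $(x_1,0)$ to $(x_1,t)$, with $0<t<x_1<1$, gains $t$ in one objective and loses $t^2$ in another. Thus the image $C$ of $(0,1)\times\{0\}$ consists of improper points.

(a) Let $f=(-x_2,\ x_1+x_2^2,\ -x_1)$. Take $\varphi_1(s)=s|s|$ and leave the other objectives unchanged. The rescaled objectives sum to zero, so $\delta=\delta_L=-1$.

(b) Let $f=(x_2^2,\ x_1-x_2,\ -x_1)$. With $\varphi_1(s)=\operatorname{sgn}(s)\sqrt{|s|}$, the rescaled objectives again sum to zero. Hence all feasible points are efficient and $\delta=-1$. However, $C\subseteq N_2$ and $y_2$ varies on $C$, so $\delta_L=1$.

(c) Let $f=(x_1-x_2,\ x_1+x_2^2,\ -x_1)$. Since $f_1+f_3=-x_2$ and $f_2+f_3=x_2^2$, the inequality $f(x')\le f(x)$ on $S$ forces $x_2'=x_2$, and then $x_1'=x_1$. Thus all feasible points are efficient. Here $C\subseteq N_1$ and $K(C)=\emptyset$, so $\delta=\delta_L=1$. No scale makes all efficient solutions proper.

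The bound $p-2$ is attained by a classical location problem.

**Example 2.** Let $p\ge3$, let $S\subseteq\mathbb R^{p-1}$ be a simplex with vertices $a_1,\dots,a_p$, and let $f_j(x)=\|x-a_j\|^2$. A point of $S$ with barycentric coordinates $\theta$ is the unique minimizer of $\sum_j\theta_jf_j$, so it is efficient. The map $f$ is an embedding, since $x$ is an affine function of the differences $f_j-f_1$.

Let $F$ be the relative interior of the facet opposite $a_p$. Let $\eta$ be its inner unit normal and $r>0$ the corresponding height of the simplex. For $x\in F$,

$$f_i(x+t\eta)=f_i(x)+t^2\quad(i<p),\qquad f_p(x+t\eta)=f_p(x)-2rt+t^2.$$

Hence $f(F)\subseteq N_p$. By strict convexity, no objective is constant on $F$, so $\delta=p-2$. Appending constant objectives to the corresponding problems with fewer objectives realizes every value $\delta\in\{1,\dots,p-2\}$.

We now turn to the vanishing constraints. The feasible set is the union of the *branches*

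$$S_T:=\{x\mid h_i(x)=0\ (i\in T),\quad h_i(x)\ge0,\ g_i(x)\le0\ (i\notin T)\},\qquad T\subseteq I.$$

Different branches may call for different scales. Under (H), these requirements never conflict.

**Corollary 2.** *Assume (H). Then*

$$\delta(f(S))\le\max_T\delta(f(S_T)),\qquad \delta_L(f(S))\le\max_T\delta_L(f(S_T)),$$

*where $T$ ranges over the nonempty branches. In particular, if each branch admits a scale making all its efficient solutions proper, then MMPVC admits a continuous scale with this property.*

**Proof.** Let $C\subseteq N_{j,K(C)}$ be an obstruction and let $y\in C$. A subsequence of the points $z^\nu$ in (2) lies in a single set $f(S_T)$. This set is closed, so it contains $y$, and $y$ is efficient in it. Thus $y$ belongs to the set $N_{j,K(C)}$ formed for $f(S_T)$.

These finitely many semialgebraic sets cover $C$. One of them therefore contains a cell $C'$ that is open in $C$. By analyticity, $K(C')=K(C)$. Hence $C'$ is an obstruction for that branch, of the same dimension as $C$. The proof for $\delta_L$ is the same, with $N_j$ in place of $N_{j,K(C)}$. The last assertion follows from Corollary 1. □

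For the full class of Lipschitz problems considered in [5,6], this conclusion is false.

**Theorem 3.** *There is a problem MMPVC with three locally Lipschitz objectives, affine constraint functions and a compact feasible set such that:*

(i) *each nonempty branch admits a continuous scale making all its feasible points proper;*

(ii) *for the whole problem, $\mathcal H^1(\operatorname{Imp}(\varphi))>0$ for every scale $\varphi$.*

**Proof.** Take a measurable $1$-periodic set $B\subseteq\mathbb R$ such that both $B$ and its complement meet every interval in positive measure. Put

$$\sigma(s):=\frac{\int_0^s\mathbf 1_B}{\int_0^1\mathbf 1_B}.$$

Then $\sigma$ is an increasing Lipschitz homeomorphism of $\mathbb R$ fixing $0$ and $1$, and $\sigma'=0$ on a dense set.

Impose $x_3\ge0$ and $x_3(1-x_3)\le0$, together with the ordinary constraints $0\le x_1,x_2\le1$ and $x_3\le1$. Then $S=[0,1]^2\times\{0,1\}$. Define

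$$f(x):=\big((1-x_3)x_1+x_3\sigma(x_1),\ \ x_2+3x_3,\ \ -x_1-x_2-3x_3\big).$$

Each branch lies in one of the sheets $x_3=0$ and $x_3=1$. On the first, $f_1+f_2+f_3=0$. On the second, $\sigma^{-1}(f_1)+f_2+f_3=0$. This proves (i). Every point of the second sheet has larger $f_2$ and smaller $f_3$ than every point of the first. Hence all feasible points are efficient.

Let $\varphi$ be any scale. We apply Lemmas 1 and 2 in three cases.

**Case 1:** *$\varphi_1$ is Lipschitz on no open subinterval of $(0,1)$.* Choose $c\in(0,1)$ as in Lemma 2(iii). Passing from $(c,x_2,0)$ to $(c-r,x_2+r,0)$ decreases $f_1$ by $r$, increases $f_2$ by $r$, and preserves $f_3$. Thus $f(c,x_2,0)\in\operatorname{Imp}(\varphi)$ whenever $x_2\in(0,1)$ and $\varphi_2'(x_2)$ is finite.

**Case 2:** *$\varphi_2$ is Lipschitz on no open subinterval of $(3,4)$.* Choose $c\in(3,4)$ as in Lemma 2(iii). Passing from $(x_1,c-3,1)$ to $(x_1,c-3-r,1)$ preserves $f_1$, decreases $f_2$ by $r$, and increases $f_3$ by $r$. Thus $f(x_1,c-3,1)\in\operatorname{Imp}(\varphi)$ whenever $x_1\in(0,1)$ and $\varphi_3'(-x_1-c)$ is finite.

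**Case 3:** *Neither of the above holds.* Then $\varphi_1$ is Lipschitz on an open interval $V\subseteq(0,1)$. Choose $x_1\in\sigma^{-1}(V)$ with $\sigma'(x_1)=0$. By Lemma 2(ii), $0<\varphi_2'(x_2+3)<\infty$ for all $x_2$ in a subset of $(0,1)$ of positive measure.

For such $x_2$, pass from $(x_1,x_2,1)$ to $(x_1+r,x_2-r,1)$. The rescaled first objective increases by $o(r)$, the second decreases by at least a positive multiple of $r$, and the third is unchanged. Thus $f(x_1,x_2,1)\in\operatorname{Imp}(\varphi)$.

In each case, a coordinate projection of $\operatorname{Imp}(\varphi)$ contains a set of positive measure. This proves (ii). □

## 4. Conclusions

For semialgebraic MMPVC with a compact feasible set, the integers $\delta$ and $\delta_L$ give the exact dimension of the improper set that remains after the best change of scale, arbitrary or locally Lipschitz. With two objectives nothing remains. With three or more, a family of positive dimension can survive every scale, even for convex quadratic objectives.

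For semialgebraic data, combining the branches of the vanishing constraints creates no new obstruction, whereas for Lipschitz data it can. Characterizing the general Lipschitz problems with $p\ge3$ for which one scale makes all efficient solutions proper is left open.
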